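# A Sharp Threshold for the Expected Risk of Unpenalized Regression: Linear and Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how many observations a regression model with an unconstrained linear part needs before its expected risk is small. The answer depends on the far left tail of the smallest eigenvalue of the empirical Grammian, which varies between designs and which concentration inequalities do not capture. We show that, for every design with finite second moments, this tail is governed by the worst *fixed* direction. For bounded features the comparison is sharp and has no dimension factor. It follows that the sample complexity of linear regression in expectation equals an explicit one-dimensional index $N_*$, up to an additive error of the order of the median sample complexity times a logarithm, and that this logarithm is necessary. When $N_*$ dominates this error, the minimax risk has a cutoff at $N_*$. The same index decides when unpenalized, unclipped risk minimization is safe in partially linear models. As an example, we show that least squares on $d$ Gaussian radial basis functions is typically accurate after order $d\log d$ observations, while its expected risk stays exponentially large until $n\approx0.8145\,d^2$.

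## 1 INTRODUCTION

We study the expected risk of empirical risk minimization in the partially linear model

$$Y_i=\phi(X_i)^\top\theta+h(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $\theta$ ranges over all of $\mathbb R^d$ and $h$ over a bounded class of functions. It is customary to leave $\theta$ unpenalized and the predictions unclipped. Huang and Szepesvári [2014] asked whether this is safe. They proved a high-probability risk bound, and then showed by an example that the expected risk can still be infinite, even for ordinary least squares. They traced the failure to the left tail of the smallest eigenvalue of the empirical Grammian. They left open how this tail, and with it the expected risk of least squares, depends on the design.

We answer this question for arbitrary designs. The answer involves two numbers. The first, $N_0$, is the sample size at which least squares brings the excess risk below the noise variance for half of the draws of the inputs. This is the quantity that the high-probability theory controls. The second is one-dimensional: $N_*$ is the smallest $N$ such that

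$$\mathbb E\,e^{-s\,g(X)^2}\le s^{-1/N}\quad\text{for all } s\ge1\text{ and all } g=\phi^\top\theta \text{ with } \mathbb E\,g(X)^2=1. \tag{2}$$

We prove that the sample size $N_{\rm mean}$ at which the minimax *expected* excess risk drops below the noise variance satisfies

$$\max\{N_*,\,N_0/2\}\le N_{\rm mean}\le N_*+CN_0\log(2+N_*+N_0)$$

with a universal constant $C$. The cost of rare samples and the cost of the dimension therefore add, and the coefficient of $N_*$ is exactly one.

The closest work is that of Mourtada [2022]. He showed that least squares is exactly minimax for every design with finite minimax risk. He also bounded the whole left tail of the smallest eigenvalue under the condition $\mathbb P(|g(X)|\le t\|g\|_2)\le(ct)^\alpha$. When $c$ and $\alpha$ are of order one, his bounds have the right order and are free of our logarithm. However, they require $n$ to be at least of order $d/\alpha$, and their constants grow exponentially in $1/\alpha$. For localized features $1/\alpha$ grows with $d$, and these bounds do not locate the threshold.

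The lower-tail inequalities of Tropp [2012, 2025], Koltchinskii and Mendelson [2015], Oliveira [2016] and El Hanchi et al. [2024] do not tend to zero with the eigenvalue level, so they cannot be integrated to give a risk bound. El Hanchi and Erdogdu [2023] bounded the probability of exact singularity in terms of the heaviest hyperplane, with a prefactor $\binom n{d-1}$. For matrices with i.i.d. entries, Fey et al. [2008] showed that the worst direction determines the large deviation rate at a fixed level, when $d$ is fixed or, for bounded symmetric entries, when $d=o(n/\log\log n)$. Our comparison is non-asymptotic, holds at all levels at once, and needs no independence between features. Modified estimators avoid the problem when the regression function is bounded [Györfi et al., 2002, Cohen et al., 2013], but their guarantees are not uniform in $\theta$.

Our main tool is the fragmentation argument with which Park and Pham [2024] proved the Kahn–Kalai conjecture. We use it to show that a small pilot sample is very unlikely to leave many directions poorly measured, whatever the design. A nearly worst direction can then be computed from the pilot sample and a few more points. The remaining points are independent of this direction, as in sample compression [Littlestone and Warmuth, 1986].

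Section 2 fixes the notation. Section 3 contains the assumptions, the results and examples showing that they are tight. The proofs are in the Appendix.

## 2 PROBLEM SETTING AND NOTATION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathcal X\times\mathbb R$. Given $\phi:\mathcal X\to\mathbb R^d$, let $\mathcal G=\{\phi^\top\theta:\theta\in\mathbb R^d\}$, and let $\mathcal H$ be a nonempty class of functions. For a loss $\ell\ge0$, put

$$L(f)=\mathbb E\,\ell(Y,f(X)),\qquad L_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)),\qquad L^*=\inf_{f\in\mathcal G+\mathcal H}L(f).$$

We write $f_n=g_n+h_n$ for any measurable minimizer of $L_n$ over $\mathcal G+\mathcal H$, and we assume that one exists.

Let $G=\mathbb E[\phi(X)\phi(X)^\top]$, and let $V=G^{-1/2}\phi(X)$ and $V_i=G^{-1/2}\phi(X_i)$ be the whitened features. For a set $A$ of indices let $S_A=\sum_{i\in A}V_iV_i^\top$. With $[n]=\{1,\dots,n\}$, define

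$$S_n=S_{[n]},\qquad Q_n(u)=u^\top S_nu,\qquad\lambda_n=\min_{u\in\mathbb S}Q_n(u),\qquad R_n=\operatorname{tr}(S_n^{-1}),$$

where $\mathbb S$ is the unit sphere. If $S_n$ is singular, then $\lambda_n=0$ and $R_n=\infty$. We have $1/\lambda_n\le R_n\le d/\lambda_n$, and $R_n$ is nonincreasing in $n$.

Consider the linear model with squared loss and independent $N(0,\sigma^2)$ noise. When $S_n$ is invertible, the expected excess risk of least squares given the inputs is $\sigma^2R_n$. Moreover, $\sigma^2\mathbb ER_n$ is the minimax excess risk over $\theta\in\mathbb R^d$, also when it is infinite [Mourtada, 2022, Proposition 1 and Theorem 1]. Accordingly, for $0<\eta\le1$ let

$$N_{\rm med}(\eta)=\min\{n:\mathbb P(R_n\le\eta)\ge\tfrac12\},\qquad N_{\rm mean}(\eta)=\inf\{n:\mathbb ER_n\le\eta\},$$

and let $N_0=N_{\rm med}(1)$. We have $N_0\ge d$, and $N_{\rm med}(\eta)$ is finite by the law of large numbers.

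**Definition 1.** *For $u\in\mathbb S$ let $\psi_u(s)=\mathbb E\exp(-s\langle u,V\rangle^2)$. The critical sample size of the design is*

$$N_*=\sup_{u\in\mathbb S}\ \sup_{s\ge1}\frac{\log s}{-\log\psi_u(s)}\in(0,\infty].$$

This agrees with (2). We write $\mathbb E[Z;\mathcal E]=\mathbb E[Z\,\mathbb I_{\mathcal E}]$ and $\|g\|_2^2=\mathbb E\,g(X)^2$. The symbols $C,C',C_1$ denote universal constants, and $C,C'$ may change between occurrences.

## 3 ASSUMPTIONS AND RESULTS

We first list the assumptions. We then state two comparison theorems for the empirical Grammian, followed by their consequences for the expected risk.

### 3.1 Assumptions

Only the first assumption is in force throughout.

**Assumption 3.1** (Second Moments). *$\mathbb E\|\phi(X)\|^2<\infty$ and $G$ is invertible.*

Invertibility costs nothing, since $\phi$ can be restricted to the range of $G$.

**Assumption 3.2** (Bounded Features). *$\|V\|^2\le K$ almost surely.*

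*Remark 3.1.* Necessarily $K\ge\mathbb E\|V\|^2=d$. In the setting of Huang and Szepesvári [2014], where $\|\phi\|\le1$, the assumption holds with $K=1/\lambda_{\min}(G)$.

The last two assumptions are used only for partially linear models.

**Assumption 3.3** (Growth of the Loss). *For some $a\in[1,2]$ and $b\ge1$, and all $y,y'\in\mathbb R$,*
$$b^{-1}|y-y'|^a-b\le\ell(y,y')\le b\,(1+|y-y'|^a).$$

*Remark 3.2.* The quadratic loss has $a=2$. The absolute, Huber, quantile and $\varepsilon$-insensitive losses have $a=1$. Convexity is not required.

**Assumption 3.4** (Nonparametric Part and Response). *All $h\in\mathcal H$ satisfy $\|h\|_\infty\le r$. For some $g_0\in\mathcal G$, $\mathbb E[(Y-g_0(X))^4\mid X]\le v^4$ almost surely.*

Thus model (1) need not be correctly specified.

### 3.2 Results

Call $F:[0,\infty)\to[0,\infty]$ a *test function* if it is nonincreasing and right-continuous. The main examples are $\mathbb I\{x<t\}$ and $x^{-p}$. For every nonempty $\mathcal U\subset\mathbb R^d$ we trivially have

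$$\mathbb EF\Big(\inf_{u\in\mathcal U}Q_n(u)\Big)\ge\sup_{u\in\mathcal U}\mathbb EF(Q_n(u)). \tag{3}$$

The right side involves only sums of i.i.d. scalars. Our first two theorems reverse (3).

**Theorem 3.1.** *There is a universal constant $C_1$ with the following property. Let $n\ge2$ and suppose that $m=\lceil C_1N_0\log n\rceil\le n$. Then for every nonempty $\mathcal U\subset\mathbb R^d$ and every test function $F$,*

$$\mathbb EF\Big(\inf_{u\in\mathcal U}Q_n(u)\Big)\le8\sup_{u\in\mathcal U}\mathbb EF\Big(\frac{Q_{n-m}(u)}{2n^2d^3}\Big). \tag{4}$$

For bounded features the polynomial factor disappears.

**Theorem 3.2.** *Let Assumption 3.2 hold, let $0<\gamma\le1/2$, and let $n\ge C\gamma^{-4}\log(1/\gamma)\,K\log(2d)$. Then for every nonempty $\mathcal U\subset\mathbb R^d$ and every test function $F$,*

$$\mathbb EF\Big(\inf_{u\in\mathcal U}Q_n(u)\Big)\le4\sup_{u\in\mathcal U}\mathbb EF\big((1-\gamma)\,Q_{\lceil(1-\gamma)n\rceil}(u)\big). \tag{5}$$

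With $\mathcal U=\mathbb S$, inequalities (3) and (5) describe the whole left tail of the smallest eigenvalue. For every $t>0$,

$$\sup_{u\in\mathbb S}\mathbb P(Q_n(u)<t)\le\mathbb P(\lambda_n<t)\le4\sup_{u\in\mathbb S}\mathbb P\Big(Q_{\lceil(1-\gamma)n\rceil}(u)<\frac t{1-\gamma}\Big).$$

The scalar Chernoff bound then gives

$$\mathbb P\big(\lambda_n<(1-\gamma)^2tn\big)\le4e^{-(1-\gamma)n\mathcal I(t)},\qquad \mathcal I(t)=\inf_{u\in\mathbb S}\sup_{s\ge0}\{-st-\log\psi_u(s)\}.$$

So at the order of sample size where the matrix Chernoff bound becomes nontrivial, its worst-case exponent can be replaced by the Cramér rate of the design at hand.

*Remark 3.3.* Taking $\mathcal U=G^{1/2}\mathbb S$ gives the same statements for the Grammian without whitening. Taking $\mathcal U=\{u:\langle z,u\rangle=1\}$ and $F(x)=1/x$ compares $\mathbb E[z^\top S_n^{-1}z]$, the variance of a single least-squares contrast under unit noise, with the variance in the hardest one-dimensional submodel. This is a finite-sample form of the principle of Stein [1956] that underlies semiparametric efficiency.

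We now turn to the expected risk of least squares, which is also the minimax risk.

**Theorem 3.3.** *The following hold for every design.*

*(i) If $n<N_*$, then $\displaystyle\mathbb ER_n\ge\exp\Big(\frac{N_*-n}{3N_0}\Big)$.*

*(ii) If $n\ge2$ and $n\ge N_*+CN_0\log n$, then $\displaystyle\mathbb E[R_n;R_n>1]\le\exp\Big(-\frac{n-N_*}{4N_0}\Big)$.*

*(iii) For every $0<\eta\le1$,*

$$\max\{N_*,\tfrac12N_{\rm med}(\eta)\}\le N_{\rm mean}(\eta)\le N_*+CN_{\rm med}(\eta)\log\big(2+N_*+N_{\rm med}(\eta)\big).$$

*(iv) If Assumption 3.2 holds, $n\ge2$ and $n\ge N_*+CK\log(2d)\log n$, then*

$$\frac dn\le\mathbb ER_n\le\Big(1+8\sqrt{\frac{K\log n}n}\Big)\frac dn.$$

Along any sequence of designs with $N_*/(N_0\log(2N_0))\to\infty$, the risk therefore has a cutoff at $(1+o(1))N_*$. This happens in a familiar model.

**Example 3.1** (Gaussian Radial Basis Functions). Let $X$ be uniform on $[0,d]$ and let $\phi_j(x)=\exp(-(x-j+\frac12)^2)$ for $j\in[d]$. Then $G$ has bounded condition number and $K=O(d)$. Hence $R_n=(1+o(1))d/n$ with probability tending to one as soon as $n/(d\log d)\to\infty$. However, as $d\to\infty$,

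$$N_*=(\kappa+o(1))\,d^2,\qquad\kappa=\max_{0<\omega<1}\frac{2\omega^2}{\log\frac1{1-\omega}}=0.8145\ldots$$

Consequently $\mathbb ER_n\ge e^{\Omega(d^2)}$ for $n\le0.81\,d^2$, whereas $\mathbb ER_n=(1+o(1))d/n$ for $n\ge0.82\,d^2$.

The threshold persists when a nonparametric component is added. It depends on the loss only through the growth exponent $a$.

**Theorem 3.4.** *Let Assumptions 3.3 and 3.4 hold.*

*(i) Suppose that $n\ge2$ and $n\ge\frac a2N_*+CN_0\log n$. There is a constant $c$, depending only on $b,r,v$, such that $\mathbb E[L(f_n);\mathcal E]\le c/n$ for every event $\mathcal E$ with $\mathbb P(\mathcal E)\le n^{-4}$. In particular, if $\beta\ge0$ is nonincreasing and $\mathbb P(L(f_n)-L^*>\beta(\delta))\le\delta$ for all $\delta\in[n^{-4},1)$, then*

$$\mathbb EL(f_n)-L^*\le\int_0^1\beta\big(\max\{\delta,n^{-4}\}\big)\,d\delta+\frac cn. \tag{6}$$

*(ii) Suppose that $n<\frac a2N_*$. Fix $h_0\in\mathcal H$ and let $Y=g(X)+h_0(X)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$. Then every estimator $\hat f$ satisfies*

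$$\sup_{g\in\mathcal G}\big(\mathbb EL(\hat f)-L^*\big)\ge\frac1{4bN_0}\exp\Big(\frac{aN_*/2-n}{3N_0}\Big)-3b.$$

Above the threshold, a high-probability bound that holds only when $n$ exceeds a multiple of $\log(1/\delta)$, such as Theorem 3.2 of Huang and Szepesvári [2014], thus becomes a bound in expectation for the unmodified procedure. Sufficiently far below the threshold, no modification can succeed uniformly in $\theta$. Note also that the absolute and Huber losses have half the threshold of the quadratic loss.

We close this section by showing that the error terms above cannot be removed.

**Example 3.2** (The Sample Sizes). Let $V$ be $0$ or $N(0,2I)$, each with probability $1/2$, so that $N_0=O(d)$. Then $\mathbb P(\lambda_n=0)\ge\binom n{d-1}2^{-n}$, while $\sup_{u\in\mathbb S}\mathbb P(Q_{n-m}(u)<t)\to2^{-(n-m)}$ as $t\to0$. Thus (4) forces $8\cdot2^m\ge\binom n{d-1}$. For large $d$ and $n\ge d^2$, this means that $m$ must be at least of order $N_0\log n$.

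Next let $V$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$, so that $K=d$, and let $n=\lfloor\frac12d\log d\rfloor$. By the coupon collector's theorem, $\mathbb P(\lambda_n=0)\to1$. By convexity, $\psi_u(1)\le1-(1-e^{-d})/d$, so $\sup_{u\in\mathbb S}\mathbb P(Q_{\lceil n/2\rceil}(u)<2)\to0$. The order $K\log d$ in Theorem 3.2 is therefore necessary.

**Example 3.3** (The Logarithm and the Polynomial Factor). There are designs with $d\le N_0\le50d$ and $N_*=o(d)$ for which $N_{\rm mean}(1)\ge0.1\,d\log d$. Hence the logarithm in Theorem 3.3(iii) is necessary. For the same designs and $n=\lfloor d\log^2d\rfloor$, the factor $2n^2d^3$ in (4) cannot be reduced below $n^{1/2-o(1)}$. The construction is in Appendix E.2.

## 4 CONCLUSIONS AND FUTURE WORK

We asked when an unconstrained linear component can be fitted with small expected risk. For every design, the left tail of the empirical Grammian reduces to a question about one fixed function in the linear span. The resulting index $N_*$ locates the sample size at which expected risk and typical risk come to agree. It cannot be read off from the condition number of $G$, as Example 3.1 shows. Above the threshold, neither clipping nor a penalty is needed to pass from high-probability bounds to bounds in expectation. Below it, prior knowledge about $\theta$ is indispensable.

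Several questions remain. We have not optimized the universal constants or the power of $\gamma$ in Theorem 3.2. The best factor in Theorem 3.1 lies between $n^{1/2-o(1)}$ and $2n^2d^3$. Margin losses such as the hinge loss do not satisfy Assumption 3.3, and it would be interesting to find their analogue of $N_*$.

## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

T. Bell. The Park–Pham theorem with optimal convergence rate. *Electronic Journal of Combinatorics*, 30, 2023.

A. Cohen, M.A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

A. El Hanchi and M.A. Erdogdu. Optimal excess risk bounds for empirical risk minimization on $p$-norm linear regression. In *NeurIPS*, 2023.

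A. El Hanchi, C.J. Maddison, and M.A. Erdogdu. Minimax linear regression under the quantile risk. In *COLT*, 2024.

A. Fey, R. van der Hofstad, and M.J. Klok. Large deviations for eigenvalues of sample covariance matrices, with applications to mobile communication systems. *Advances in Applied Probability*, 40, 2008.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Huang. A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices. arXiv:1808.05550, 2018.

R. Huang and Cs. Szepesvári. A finite-sample generalization bound for semiparametric regression: Partially linear models. In *AISTATS*, 2014.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

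J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2022. Numbering as in arXiv:1912.10754, version of March 2020.

R.I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

B. Park and J. Vondrák. A simple proof of the nonuniform Kahn–Kalai conjecture. *SIAM Journal on Discrete Mathematics*, 38, 2024.

J. Park and H.T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37, 2024.

D.A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

C. Stein. Efficient nonparametric testing and estimation. In *Proceedings of the Third Berkeley Symposium*, volume 1, 1956.

J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

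J.A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

## A Appendix

We first derive Theorems 3.3 and 3.4 from Theorem 3.1. We then prove the two comparison theorems and verify the examples. The following two lemmas are used repeatedly.

**Lemma A.1** (Matrix Chernoff and Bernstein Inequalities; Tropp, 2012). *Let $M_i$ be finitely many independent symmetric $D\times D$ matrices with $\|M_i\|\le K$.*

*(i) If $M_i\succeq0$ and $\sum\mathbb EM_i=\mu I$, then $\mathbb P\big(\lambda_{\min}(\sum M_i)\le(1-\gamma)\mu\big)\le De^{-\gamma^2\mu/(2K)}$ for $0\le\gamma\le1$.*

*(ii) If $\mathbb EM_i=0$ and $\|\sum\mathbb EM_i^2\|\le\nu$, then $\mathbb P(\|\sum M_i\|\ge t)\le2D\exp\big(-\frac{t^2/2}{\nu+Kt/3}\big)$ for $t>0$.*

**Lemma A.2** (Elementary Properties of $N_0$). *For $u\in\mathbb S$, $s\ge1$ and $0<a\le2$,*

*(i) $\mathbb P(R_n>1)\le2^{-\lfloor n/N_0\rfloor}$;*

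*(ii) $\psi_u(s)\le e^{-1/(3N_0)}$;*

*(iii) $\mathbb E|\langle u,V\rangle|^a\ge1/(2N_0)$.*

*Proof.* For (i), split the sample into blocks of size $N_0$. If $R_n>1$, then $\operatorname{tr}(S_A^{-1})>1$ for every block $A$.

Next, $R_{N_0}\le1$ implies $Q_{N_0}(u)\ge1$, so the latter has probability at least $1/2$. Hence
$$\psi_u(s)^{N_0}\le\mathbb Ee^{-Q_{N_0}(u)}\le\tfrac12(1+e^{-1})\le e^{-1/3},$$
which is (ii). Finally, subadditivity of $x^{a/2}$ gives $\frac12\le\mathbb EQ_{N_0}(u)^{a/2}\le N_0\,\mathbb E|\langle u,V\rangle|^a$. □

## B The Proofs of Theorems 3.3 and 3.4

In this section we assume Theorem 3.1. Both proofs rest on the following lemma.

**Lemma B.1** (Inverse Moments). *Let $p\in[1/2,1]$.*

*(i) If $n<pN_*$, then $\sup_{u\in\mathbb S}\mathbb EQ_n(u)^{-p}\ge\exp\big((pN_*-n)/(3N_0)\big)$.*

*(ii) If $n\ge2$ and $w=n-pN_*\ge CN_0\log n$, then $\mathbb E[\lambda_n^{-p};R_n>1]\le n^{-2}e^{-w/(4N_0)}$.*

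*Proof.* Part (i): Since $y^pe^{-y}\le1$ for $y\ge0$, every $s>0$ satisfies

$$\mathbb EQ_n(u)^{-p}\ge s^p\,\mathbb Ee^{-sQ_n(u)}=s^p\psi_u(s)^n. \tag{7}$$

Take $N\in(n/p,N_*)$. Choose $u$ and $s\ge1$ such that $\log s\ge N\Lambda$, where $\Lambda=-\log\psi_u(s)$. The right side of (7) is then at least $e^{(pN-n)\Lambda}$, and $\Lambda\ge1/(3N_0)$ by Lemma A.2(ii). Let $N\uparrow N_*$.

Part (ii): Let $m$ be as in Theorem 3.1 and let $\Gamma=2n^2d^3$. For large $C$ we have $n\ge w\ge m+1$. In particular $d\le n$ and $\Gamma\le2n^5$. By Lemma A.2(i),

$$\mathbb E[\lambda_n^{-p};\,R_n>1,\ \lambda_n\ge1/\Gamma]\le2\Gamma\,2^{-n/N_0}\le2\Gamma e^{-w/(3N_0)}. \tag{8}$$

Theorem 3.1 with $\mathcal U=\mathbb S$ and $F(x)=x^{-p}\,\mathbb I\{x<1/\Gamma\}$ gives

$$\mathbb E[\lambda_n^{-p};\lambda_n<1/\Gamma]\le8\Gamma\sup_{u\in\mathbb S}\mathbb E[Q_{n-m}(u)^{-p};\,Q_{n-m}(u)<1]. \tag{9}$$

For $0<x<1$ we have
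$$\int_1^\infty s^{p-1}e^{-sx}\,ds=x^{-p}\int_x^\infty y^{p-1}e^{-y}\,dy\ge x^{-p}\int_1^2\tfrac12e^{-y}\,dy\ge\frac{x^{-p}}9,$$
and the integral on the left is infinite for $x=0$. So the expectation on the right of (9) is at most $9\int_1^\infty s^{p-1}\psi_u(s)^{n-m}\,ds$.

Write $n-m=(pN_*+1)+(w-m-1)$. Definition 1 and Lemma A.2(ii) give
$$\psi_u(s)^{n-m}\le s^{-p-1/N_*}\,e^{-(w-m-1)/(3N_0)},\qquad s\ge1.$$
Moreover, $\int_1^\infty s^{-1-1/N_*}ds=N_*\le2n$. Thus the sum of (8) and (9) is at most
$$\big(2\Gamma+144\,\Gamma n\,e^{(m+1)/(3N_0)}\big)e^{-w/(3N_0)}\le n^{C'}e^{-w/(3N_0)},$$
where $C'$ depends only on $C_1$. The claim follows if $C\ge12(C'+2)$. □

*Proof of Theorem 3.3.* Parts (i) and (ii) follow from Lemma B.1 with $p=1$, since $1/Q_n(u)\le R_n\le d/\lambda_n$ for $u\in\mathbb S$, and since $d\le n$ in (ii).

Part (iii): By (i), $N_{\rm mean}(\eta)\ge N_*$. For disjoint $A$ and $B$, convexity of $S\mapsto\operatorname{tr}(S^{-1})$ gives

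$$\operatorname{tr}(S_{A\cup B}^{-1})\le\tfrac14\big(\operatorname{tr}(S_A^{-1})+\operatorname{tr}(S_B^{-1})\big). \tag{10}$$

If $\mathbb ER_n\le\eta$, then (10) gives $\mathbb ER_{2n}\le\eta/2$, and so $N_{\rm med}(\eta)\le2n$ by Markov's inequality. This proves the lower bound.

For the upper bound assume $N_*<\infty$, and put $N=N_{\rm med}(\eta)\ge N_0$. Since $R_N\ge d^2/\operatorname{tr}S_N$ and $\mathbb E\operatorname{tr}S_N=Nd$, Markov's inequality gives $\frac12\le N\eta/d$. Hence $\eta\ge1/(2N)$.

Let $n=\lceil N_*+C'N\log(2+N_*+N)\rceil$. For large $C'$, this $n$ satisfies the hypothesis of (ii). Form $j=\lfloor n/N\rfloor$ disjoint blocks of size $N$. Except with probability at most $(j+1)2^{-j}$, two of these blocks satisfy $\operatorname{tr}(S_A^{-1})\le\eta$, and then $R_n\le\eta/2$ by (10). Therefore
$$\mathbb ER_n\le\eta/2+(j+1)2^{-j}+e^{-(n-N_*)/(4N)}.$$
For large $C'$, each of the last two terms is at most $1/(8N)\le\eta/4$.

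Part (iv): The lower bound is Jensen's inequality. For a sample of size $n'=\lceil8K\log(2d)\rceil\ge2d$, Lemma A.1(i) gives $\lambda_{n'}\ge n'/2$, and hence $R_{n'}\le1$, with probability at least $1/2$. Thus

$$N_0\le\lceil8K\log(2d)\rceil. \tag{11}$$

For large $C$, part (ii) now gives $\mathbb E[R_n;R_n>1]\le n^{-2}$, and $\gamma=\sqrt{6K\log n/n}$ is at most $1/2$. By Lemma A.1(i), $\mathbb P(\lambda_n\le(1-\gamma)n)\le dn^{-3}\le n^{-2}$. Hence
$$\mathbb ER_n\le\frac d{(1-\gamma)n}+\frac2{n^2}\le(1+3\gamma)\frac dn,$$
and $3\sqrt6<8$. □

*Proof of Theorem 3.4.* Part (i): Here $c$ denotes constants that depend only on $b,r,v$. Put
$$\xi_i=Y_i-g_0(X_i),\qquad\zeta_i=\xi_i-h_n(X_i),\qquad\Xi=\sum_{i=1}^n(1+\xi_i^2),\qquad\Delta=g_n-g_0\in\mathcal G.$$
Since $L_n(f_n)\le L_n(g_0+h_n)$, Assumption 3.3 gives $\sum_i|\zeta_i-\Delta(X_i)|^a\le b^2\sum_i(2+|\zeta_i|^a)$. As $|\zeta_i|\le|\xi_i|+r$, it follows that $\sum_i|\Delta(X_i)|^a\le c\,\Xi$. Because $a\le2$,
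$$\big(\lambda_n\|\Delta\|_2^2\big)^{a/2}\le\Big(\sum_i\Delta(X_i)^2\Big)^{a/2}\le\sum_i|\Delta(X_i)|^a\le c\,\Xi.$$
Assumptions 3.3 and 3.4 also give $L(f_n)\le c(1+\|\Delta\|_2^a)$. Since $R_n\le1$ implies $\lambda_n\ge1$, we obtain
$$L(f_n)\le c\,\Xi\,\big(1+\lambda_n^{-a/2}\,\mathbb I\{R_n>1\}\big).$$
Now $\mathbb E\,\Xi^2\le cn^2$ and $\mathbb E[\Xi\mid X_1,\dots,X_n]\le cn$. The Cauchy–Schwarz inequality and Lemma B.1(ii) with $p=a/2$ yield
$$\mathbb E[L(f_n);\mathcal E]\le cn\sqrt{\mathbb P(\mathcal E)}+cn\cdot n^{-2}\le c/n.$$

For (6), take $\mathcal E=\{L(f_n)-L^*>\beta(n^{-4})\}$ and $Z=\min\{L(f_n)-L^*,\beta(n^{-4})\}$. Then $L(f_n)-L^*\le Z+L(f_n)\mathbb I_{\mathcal E}$. For each $\delta\in(0,1)$, the $(1-\delta)$-quantile of $Z$ is at most $\beta(\max\{\delta,n^{-4}\})$. Integrating over $\delta$ bounds $\mathbb EZ$.

Part (ii): Fix $u\in\mathbb S$ and draw $g$ according to $g(X)=\tau\langle u,V\rangle$ with $\tau\sim N(0,\nu)$. Given the sample, $\tau$ is Gaussian with variance $(Q_n(u)+1/\nu)^{-1}$. So, given the sample and a new input $X$, the response $Y$ is Gaussian with variance at least $\langle u,V\rangle^2/(Q_n(u)+1/\nu)$.

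A Gaussian variable $Z$ with variance $\sigma^2$ satisfies $\mathbb E|Z-y|^a\ge(\sigma\sqrt{2/\pi})^a\ge\sigma^a/2$ for every $y$. Hence the average of $\mathbb EL(\hat f)$ over $\tau$ is at least
$$\frac1{2b}\,\mathbb E|\langle u,V\rangle|^a\;\mathbb E\big(Q_n(u)+1/\nu\big)^{-a/2}-b.$$
Let $\nu\to\infty$, take the supremum over $u$, and apply Lemmas A.2(iii) and B.1(i). Finally, $L^*\le L(g+h_0)\le2b$. □

## C The Proof of Theorem 3.1

It suffices to treat finite $\mathcal U$. Indeed, if $u_1,u_2,\dots$ is dense in $\mathcal U$, then $F(\min_{i\le j}Q_n(u_i))$ increases to $F(\inf_{\mathcal U}Q_n)$ as $j\to\infty$, and monotone convergence applies. When minimizing over $\mathcal U$, we break ties by a fixed order.

Let
$$m_0=2^{17}N_0\lceil2\log_2n\rceil,\qquad A=[m_0],\qquad\Gamma=2n^2d^3.$$
With $C_1=10^6$ we have $m_0+2d\le m\le n$. We call $A$ the pilot sample. Let $k$ be the number of eigenvalues of $S_A$ that are smaller than one. The key fact is that each such eigenvalue costs a factor $1/n$ in probability.

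**Lemma C.1.** *For every integer $j\ge0$, $\mathbb P(k\ge j)\le n^{-j}$.*

The proof is deferred to Appendix C.1.

Call $i\in[n]\setminus A$ *large* if $\|V_i\|^2>nd$, and *small* otherwise. By Markov's inequality, each index is large with probability at most $1/n$. The next lemma is deterministic.

**Lemma C.2.** *There are a set $J_1$ of at most $k$ small indices and a set $J_2$ of at most $d$ large indices such that $B=A\cup J_1\cup J_2$ satisfies $S_n\preceq\Gamma S_B$.*

*Proof.* Every finite family of vectors contains a basis of its span in which all members of the family have coordinates in $[-1,1]$. To see this, take a basis of maximal volume and apply Cramer's rule. (Such bases are called barycentric spanners by Awerbuch and Kleinberg [2008].)

Let $E$ be the span of the eigenvectors of $S_A$ with eigenvalue below one, and let $P_E$ be the orthogonal projection onto $E$. Let $J_1$ index such a basis for $\{P_EV_i:i\text{ small}\}$, and let $J_2$ index one for $\{V_i:i\text{ large}\}$. It suffices to show that $V_iV_i^\top\preceq2nd^3S_B$ for every $i\in[n]$.

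This is clear for $i\in A$. For large $i$, the Cauchy–Schwarz inequality gives $V_iV_i^\top\preceq dS_{J_2}$. For small $i$, we can write
$$V_i=\sum_{j\in J_1}c_jV_j+z,\qquad|c_j|\le1,\quad z\in E^\perp.$$
If $k=d$, then $z=0$. Otherwise $\|z\|^2\le(k+1)^2nd\le nd^3$. Since $S_A\succeq I-P_E$, in both cases $\langle u,z\rangle^2\le nd^3\,u^\top S_Au$ for all $u$. By the Cauchy–Schwarz inequality again,
$$\langle u,V_i\rangle^2\le(k+nd^3)\big(u^\top S_{J_1}u+u^\top S_Au\big)\le2nd^3\,u^\top S_Bu.\qquad\square$$

We can now prove the theorem. Let $J=(J_1,J_2)$ range over all pairs of disjoint subsets of $[n]\setminus A$ with at most $d$ elements each. Put $B_J=A\cup J_1\cup J_2$, and let $\hat u_J$ minimize $u^\top S_{B_J}u$ over $\mathcal U$. Let $\mathcal E_J$ be the event that $k\ge|J_1|$ and that all indices in $J_2$ are large.

For the pair given by Lemma C.2, the event $\mathcal E_J$ holds and
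$$\hat u_J^\top S_{[n]\setminus B_J}\hat u_J\le Q_n(\hat u_J)\le\Gamma\min_{u\in\mathcal U}u^\top S_{B_J}u\le\Gamma\min_{u\in\mathcal U}Q_n(u).$$
Since $F$ is nonnegative and nonincreasing, it follows that

$$F\Big(\min_{\mathcal U}Q_n\Big)\le\sum_J\mathbb I_{\mathcal E_J}\,F\big(\hat u_J^\top S_{[n]\setminus B_J}\hat u_J/\Gamma\big). \tag{12}$$

For fixed $J$, both $\mathcal E_J$ and $\hat u_J$ are determined by $(V_i)_{i\in B_J}$. The other observations are independent of these, and there are at least $n-m$ of them. So the term indexed by $J$ in (12) has expectation at most
$$\mathbb P(\mathcal E_J)\,\sup_{u\in\mathcal U}\mathbb EF(Q_{n-m}(u)/\Gamma).$$
By Lemma C.1 and independence, $\mathbb P(\mathcal E_J)\le n^{-|J_1|-|J_2|}$. Therefore $\sum_J\mathbb P(\mathcal E_J)\le(1+1/n)^{2n}\le e^2<8$, which proves (4). □

### C.1 The Proof of Lemma C.1

Put $N=N_0$, $\rho=\lceil2\log_2n\rceil$ and $D=2^{16}$, so that $m_0=2DN\rho$. Fix an integer $M>m_0$, which will tend to infinity, and let $q=N/M$ and $p=Dq<1$. A *$p$-random set* contains each element of $[M]$ independently with probability $p$.

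For a family $\mathcal A$ of subsets of $[M]$, define
$$\operatorname{cost}(\mathcal A)=\min_{\mathcal C}\sum_{T\in\mathcal C}q^{|T|},$$
where the minimum is over families $\mathcal C$ such that every member of $\mathcal A$ contains a member of $\mathcal C$. The empty family has cost zero. For $W\subset[M]$, let $\mathcal A_W$ consist of the inclusion-minimal sets among $\{T\setminus W:T\in\mathcal A\}$.

The next lemma is the key step of Park and Pham [2024], in the product-measure form of Park and Vondrák [2024]. We include its short proof.

**Lemma C.3** (Fragmentation). *Suppose that all members of $\mathcal A$ have at most $l$ elements, where $l\ge1$. Let $W$ be $p$-random and let $\mathcal A'=\{T\in\mathcal A_W:|T|\le l/2\}$. With probability at least $1-16^{-l}$,*

$$\operatorname{cost}(\mathcal A')\ge\operatorname{cost}(\mathcal A)-8^{-l}. \tag{13}$$

*Proof.* Let $\mu$ be the law of $W$. For each $Z\subset[M]$ that contains a member of $\mathcal A$, fix one such member $T_Z$.

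Consider a pair $(W,T)$ with $T\in\mathcal A_W$, and put $Z=W\cup T$. Then $Z$ contains a member of $\mathcal A$, and $T_Z\setminus W\subset T$. Minimality of $T$ gives $T=T_Z\setminus W\subset T_Z$. Since $W=Z\setminus T$, at most $2^l$ pairs lead to the same $Z$. Also $\mu(W)p^{|T|}=\mu(Z)(1-p)^{|T|}\le\mu(Z)$. Hence $\mathbb E\sum_{T\in\mathcal A_W}p^{|T|}\le2^l$, and so
$$\mathbb E\sum_{T\in\mathcal A_W\setminus\mathcal A'}q^{|T|}\le2^lD^{-l/2}=2^{-7l}.$$
By Markov's inequality, the last sum is at most $8^{-l}$ with probability at least $1-16^{-l}$. Every member of $\mathcal A$ contains a member of $\mathcal A_W$. So adding $\mathcal A_W\setminus\mathcal A'$ to a cover of $\mathcal A'$ yields a cover of $\mathcal A$, and (13) follows. □

We iterate this lemma and repeat the rounds that fail, a device also used by Bell [2023]. Let $\mathcal A_0$ be the family of $N$-element sets $T\subset[M]$ with $S_T\succeq I$.

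*Step 1: the initial cost.* A uniformly chosen $N$-element subset of $[M]$ contains a given set $T$ with probability at most $q^{|T|}$. Hence $\operatorname{cost}(\mathcal A_0)\ge|\mathcal A_0|/\binom MN$.

This fraction has mean $\mathbb P(S_N\succeq I)\ge1/2$. Disjoint subsets give independent events, so its variance is at most the probability that two independent uniform $N$-element subsets intersect, which is at most $N^2/M$. Therefore $\operatorname{cost}(\mathcal A_0)>1/7$ with probability $1-o(1)$ as $M\to\infty$.

*Step 2: the iteration.* Let $W_1,\dots,W_\rho$ be $p$-random sets, independent of each other and of the sample, and let $U$ be their union. Condition on values of $V_1,\dots,V_M$ for which $\operatorname{cost}(\mathcal A_0)>1/7$.

Start from the state $(\mathcal A,l)=(\mathcal A_0,N)$. In round $i$, do nothing if $l=0$. Otherwise form $\mathcal A'$ using $W_i$. If (13) holds, the round *succeeds* and the state becomes $(\mathcal A',\lfloor l/2\rfloor)$. If not, the round *fails* and the state is unchanged.

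Successful rounds have distinct values of $l\ge1$. The total loss of cost is thus at most $\sum_{l\ge1}8^{-l}=1/7$, so the family is never empty. By induction, every member $T$ of the current family has $|T|\le l$, and $T\cup U$ contains a member of $\mathcal A_0$.

Take such a $T$ after the last round. Then $S_{U\cup T}\succeq I$, so $u^\top S_Uu\ge\|u\|^2$ for all $u$ orthogonal to $\{V_i:i\in T\}$. Consequently the number $k_U$ of eigenvalues of $S_U$ below one is at most the final value of $l$.

Suppose now that $k_U\ge j\ge1$. Then $l\ge j$ throughout, and at most $\log_2N\le\rho/2$ rounds succeeded, since $N\le n$. So at least $\rho/2$ rounds failed with $l\ge j$. Given the past, each round does so with probability at most $16^{-j}$. A union bound over the set of failed rounds gives
$$\mathbb P(k_U\ge j\mid V_1,\dots,V_M)\le2^\rho\,16^{-j\rho/2}\le2^{-j\rho}\le n^{-2j}.$$

*Step 3: return to the pilot sample.* We have $\mathbb E|U|\le\rho pM=m_0/2$, so $|U|\le m_0$ with probability at least $1/2$. The set $U$ is independent of the sample, and adding observations cannot increase the number of eigenvalues below one. Hence
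$$\tfrac12\,\mathbb P(k\ge j)\le\mathbb P(k_U\ge j)\le n^{-2j}+o(1).$$
Letting $M\to\infty$ gives $\mathbb P(k\ge j)\le2n^{-2j}\le n^{-j}$ for $j\ge1$. The case $j=0$ is trivial. □

## D The Proof of Theorem 3.2

As in Appendix C, we may assume that $\mathcal U$ is finite. We replace Lemma C.2 by random subsampling. It is known that a uniform subsample approximates a Grammian spectrally once the rows of high leverage are retained [Spielman and Srivastava, 2011, Cohen et al., 2015]. We cannot inspect the sample to find these rows, because that would destroy independence. Instead we guess them, and the pilot sample pays for the guess.

Put
$$\alpha=\frac\gamma{12},\qquad\tau=\frac{\alpha^3}{3\log(8d)},\qquad A=[\lceil\alpha n\rceil].$$
For large $C$, the hypothesis on $n$ implies

$$\frac{\alpha n}{8K}\ge\log(2d)+\frac2\tau\log\frac1\alpha,\qquad\text{and in particular}\quad\alpha n\ge\frac{4K}\tau. \tag{14}$$

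Let $k$ now be the number of eigenvalues of $S_A$ below $\alpha n/2$.

**Lemma D.1.** *$\mathbb E\,\alpha^{-2k/\tau}\le2$.*

*Proof.* We pass to exterior powers; see Huang [2018] for a related use of them. For a symmetric matrix $M$ and $1\le j\le d$, define an operator on $\bigwedge^j\mathbb R^d$ by
$$M^{[j]}(x_1\wedge\dots\wedge x_j)=\sum_{i=1}^jx_1\wedge\dots\wedge Mx_i\wedge\dots\wedge x_j.$$
It is symmetric and linear in $M$. Its eigenvalues are the sums of $j$ eigenvalues of $M$ with distinct indices.

Thus $(V_iV_i^\top)^{[j]}$ is positive semidefinite, has norm at most $K$, and has mean $jI$. If $k\ge j$, then $\lambda_{\min}(S_A^{[j]})\le j|A|/2$. Lemma A.1(i) gives
$$\mathbb P(k\ge j)\le\binom dje^{-j\alpha n/(8K)}.$$
By (14), $\alpha^{-2j/\tau}\,\mathbb P(k\ge j)\le2^{-j}$ for all $j\ge0$. Sum over $j$. □

Let $w_1,\dots,w_n$ be i.i.d. weights, independent of the sample. Each equals $1$ with probability $\alpha$, equals $(1-\alpha)/\alpha$ with probability $\alpha$, and equals $0$ otherwise. Then $\mathbb Ew_i=1$, $|w_i-1|\le1/\alpha$ and $\operatorname{Var}w_i\le1/\alpha$. Define
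$$\tilde S=\sum_{i=1}^nw_iV_iV_i^\top,\qquad B=A\cup\{i:w_i\ne0\}.$$
Let $\mathcal E$ be the event that $|B|\le\gamma n$ and $(1-\alpha)S_n\preceq\tilde S\preceq(1+\alpha)S_n$.

**Lemma D.2.** *Almost surely, $\mathbb P(\mathcal E\mid V_1,\dots,V_n)\ge\frac12\alpha^{2k/\tau}$.*

*Proof.* Fix the sample and let $z_i=(S_n^+)^{1/2}V_i$, where $S_n^+$ is the pseudo-inverse. Then $\sum_iz_iz_i^\top$ is the projection onto the range of $S_n$.

Expand $\|z_i\|^2$ in an eigenbasis of $S_n$. The eigenvalues that are at least $\alpha n/2$ contribute at most $2K/(\alpha n)\le\tau/2$. Since $S_n\succeq S_A$, there are at most $k$ other positive eigenvalues, and each of them contributes exactly $1$ after summation over $i$. So $H=\{i:\|z_i\|^2>\tau\}$ satisfies
$$|H|\le2k/\tau\le\alpha n,$$
where we used $k\le d\le K$ and (14).

With probability $\alpha^{|H|}\ge\alpha^{2k/\tau}$, all weights in $H$ equal $1$. Condition on this. The matrices $(w_i-1)z_iz_i^\top$ with $i\notin H$ are independent and centered. Their norms are at most $\tau/\alpha$, and so is the norm of the sum of their expected squares. By Lemma A.1(ii),
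$$\Big\|\sum_{i=1}^n(w_i-1)z_iz_i^\top\Big\|\le\alpha$$
except with probability at most $2d\exp(-\alpha^3/(3\tau))=1/4$. Multiplying by $S_n^{1/2}$ on both sides gives the required bounds on $\tilde S$.

By Markov's inequality, except with probability at most $1/4$, at most $8\alpha n$ weights outside $H$ are nonzero. In that case $|B|\le2\alpha n+\alpha n+8\alpha n\le\gamma n$. □

Let $\hat u$ minimize $u^\top\tilde Su$ over $\mathcal U$. On $\mathcal E$,
$$(1-\gamma)\,\hat u^\top S_{[n]\setminus B}\,\hat u\le\frac{1-\alpha}{1+\alpha}\,Q_n(\hat u)\le\frac{\hat u^\top\tilde S\hat u}{1+\alpha}\le\min_{\mathcal U}Q_n.$$
Together with Lemma D.2, this gives
$$\begin{aligned}\mathbb EF\Big(\min_{\mathcal U}Q_n\Big)&\le2\,\mathbb E\Big[\alpha^{-2k/\tau}F\Big(\min_{\mathcal U}Q_n\Big);\ \mathcal E\Big]\\&\le2\,\mathbb E\Big[\alpha^{-2k/\tau}F\big((1-\gamma)\,\hat u^\top S_{[n]\setminus B}\,\hat u\big);\ |B|\le\gamma n\Big].\end{aligned}$$

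Condition on the weights and on $(V_i)_{i\in B}$. This fixes $k$ and $\hat u$. The remaining observations are i.i.d., and when $|B|\le\gamma n$ there are at least $\lceil(1-\gamma)n\rceil$ of them. The last display is therefore at most
$$2\,\mathbb E\big[\alpha^{-2k/\tau}\big]\,\sup_{u\in\mathcal U}\mathbb EF\big((1-\gamma)Q_{\lceil(1-\gamma)n\rceil}(u)\big).$$
Lemma D.1 completes the proof. □

## E Calculations for the Examples

Throughout this section, $d$ is sufficiently large.

### E.1 Example 3.1

*Conditioning.* Put $c_j=j-\frac12$. For $|y|\le\frac12$ let $M_y=(e^{-(i-j+y)^2})_{i,j\in[d]}$. Then $g=\phi^\top\theta$ satisfies
$$d\,\|g\|_2^2=\int_{-1/2}^{1/2}\|M_y\theta\|^2\,dy.$$
By Poisson summation, $\sum_{l\in\mathbb Z}e^{-(l+y)^2}\le\sum_{l\in\mathbb Z}e^{-l^2}<1.78$. This bounds all row and column sums of $M_y$, and hence $\|M_y\|$. For $|y|\le0.1$, the diagonal entries exceed $0.99$ and the off-diagonal part has norm at most $0.79$, so $\|M_y\theta\|\ge0.2\|\theta\|$. Therefore

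$$\frac{\|\theta\|^2}{125\,d}\le\|g\|_2^2\le\frac{4\|\theta\|^2}d. \tag{15}$$

Since $\|\phi(x)\|^2\le1.78$, we get $K=O(d)$, and $N_0=O(d\log d)$ by (11). The statement about the typical value of $R_n$ follows from Lemma A.1.

*Lower bound on $N_*$.* Let $g=\phi_1/\|\phi_1\|_2$, fix $\omega\in(0,1)$, and let $s=e^{2\omega^2d^2}/d^2$. By (15), $s\,g(x)^2\le125/d$ for $x\ge\omega d+\frac12$. Thus $\mathbb Ee^{-sg(X)^2}\ge1-\omega-o(1)$. The optimal $\omega$ gives $N_*\ge(\kappa-o(1))d^2$. By (7), it also gives $\mathbb ER_n\ge e^{\Omega(d^2)}$ for $n\le0.81d^2$.

*A pointwise estimate.* Let $\|g\|_2=1$. By (15), $|\theta_j|\ge\frac12$ for some $j$. Write
$$g(x)=e^{x-x^2}P(e^{2x}),\qquad P(z)=\sum_{i=1}^d\theta_ie^{-c_i^2}z^{i-1}=p_0\prod_l(z-z_l).$$
For $z>0$, every monomial of $P$ has modulus at most $|p_0|\prod_l(z+|z_l|)$, whereas $|P(z)|\ge|p_0|\prod_l\big|z-|z_l|\big|$. Write $|z_l|=e^{2x_l}$ for the nonzero roots. Comparing $P$ with its monomial containing $\theta_j$ gives

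$$g(x)^2\ge\tfrac14\exp\big(-2(x-c_j)^2-2\Theta(x)\big),\qquad\Theta(x)=-\sum_l\log|\tanh(x-x_l)|. \tag{16}$$

The sum has fewer than $d$ terms, and $\int_{\mathbb R}-\log|\tanh x|\,dx=\pi^2/4$. Hence $\mathbb E\,\Theta(X)\le3$. The function $|\tanh x|^{-1/2}-1$ is integrable on $\mathbb R$. So Jensen's inequality, applied to the sum padded with zeros to $d$ terms, gives $\mathbb Ee^{\Theta(X)/(2d)}\le C$.

*Upper bound on $N_*$.* Fix $\gamma\in(0,\frac14)$. For $s\ge1$ write $\psi=\mathbb Ee^{-sg(X)^2}$ and $y=\log s=2\omega^2d^2$, with $\omega\ge0$. We bound the ratio $y/(-\log\psi)$, uniformly in $g$, in four ranges.

1. If $y\le d^{3/4}$, the ratio is at most $3N_0d^{3/4}=o(d^2)$ by Lemma A.2(ii).

2. Suppose that $y\ge d^{3/4}$ and $\omega\le1$. The event $|X-c_j|\le(1-\gamma)\omega d$ has probability at least $(1-\gamma)\omega$. The event $\Theta(X)\le\gamma y/4$ fails with probability at most $12/(\gamma y)$, which is at most $\gamma\omega/2$ because $\omega y\ge d^{1/8}/\sqrt2$. When both events hold, (16) gives $s\,g(X)^2\ge\frac14e^{\gamma y/2}$, which tends to infinity. Hence $\psi\le1-(1-2\gamma)\omega$, and the ratio is at most $\kappa d^2/(1-2\gamma)^2$.

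3. If $1\le\omega\le2$, then $\psi\le2\gamma$ by the previous case and monotonicity in $s$. The ratio is at most $8d^2/\log\frac1{2\gamma}$.

4. If $\omega\ge2$, then $2(X-c_j)^2\le y/4$. By (16), $s\,g(X)^2\ge\frac14e^{y/4}$ unless $\Theta(X)>y/4$. The exponential moment of $\Theta$ then gives $\psi\le C'e^{-y/(8d)}$. Since $y\ge8d^2$, the ratio is $O(d)$.

Letting $d\to\infty$ and then $\gamma\to0$ gives $N_*\le(\kappa+o(1))d^2$. The claim for $n\ge0.82d^2$ now follows from Theorem 3.3(iv). □

### E.2 Example 3.3

Let $\phi(X)=(\sigma_1Z_1,\sigma_2Z_2)$, where $Z_1\sim N(0,1)$, $Z_2\sim N(0,I_{d-1})$ and the pair $(\sigma_1,\sigma_2)$ are independent, and
$$(\sigma_1^2,\sigma_2^2)=\begin{cases}(d,\ 1)&\text{with probability }d^{-1}\quad\text{(type I)},\\(d^{-1/4},\ d^{1/2})&\text{with probability }d^{-1/2}\quad\text{(type II)},\\(d^{-2},\ 1)&\text{otherwise}\quad\text{(type III)}.\end{cases}$$
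Then $I\preceq G\preceq2I$. Points of type II protect every fixed direction, but a direction that depends on the data can be orthogonal to all of them. We write $\theta=(\theta_1,\theta_2)\in\mathbb R\times\mathbb R^{d-1}$.

*Bound on $N_0$.* Let $n=50d$. With probability $1-o(1)$ there are at least $40d$ points of type III, and their vectors $Z_2$ have Grammian at least $10d\,I$, by the standard bound on the least singular value of a Gaussian matrix.

With probability at least $0.9$ there is a point of type I with $|Z_1|\ge1$ and $\|Z_2\|^2\le2d$. At this point, $\langle\theta,\phi\rangle^2\ge\frac d2\theta_1^2-2d\|\theta_2\|^2$. When all of this happens,
$$\sum_i\phi(X_i)\phi(X_i)^\top\succeq\operatorname{diag}(d/2,\,8d\,I),$$
so $R_n\le2(2/d+1/8)\le1$. Hence $N_0\le50d$.

*Bound on $N_*$.* Given the type, $\langle u,V\rangle$ is centered Gaussian with variance at least $\frac12\min\{\sigma_1^2,\sigma_2^2\}$, for every $u\in\mathbb S$. So $\psi_u(s)\le\mathbb E(1+s\min\{\sigma_1^2,\sigma_2^2\})^{-1/2}$. Considering type II alone gives

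$$\psi_u(s)\le1-\tfrac14d^{-3/4},\qquad s\ge1. \tag{17}$$

For $s\ge d^4$ we also have $\psi_u(s)\le(s/d^2)^{-1/2}\le s^{-1/4}$. Hence $N_*\le16d^{3/4}\log d$.

*A small eigenvalue.* Let $d\le n\le d\log^2d$. With probability at least $e^{-2n/d}$ there is no point of type I. Given this, the number $n_2$ of points of type II is at most $2nd^{-1/2}$ with probability $1-o(1)$. Condition on such an assignment of types.

Take $\theta_1=1$, and let $\theta_2$ have minimal norm subject to $\langle\theta,\phi(X_i)\rangle=0$ at all points of type II. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|\theta_2\|^2=d^{-3/4}\,\frac{n_2}{d-n_2-2}\le3nd^{-9/4}.$$
The points of type III are independent of $\theta$. Thus
$$\mathbb E\sum_i\langle\theta,\phi(X_i)\rangle^2\le n\big(d^{-2}+3nd^{-9/4}\big)\le4n^2d^{-9/4}.$$
Since $\theta^\top G\theta\ge1$, Markov's inequality and removal of the conditioning yield

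$$\mathbb P\big(\lambda_n<12n^2d^{-9/4}\big)\ge\tfrac12e^{-2n/d}. \tag{18}$$

For $n=\lfloor0.1\,d\log d\rfloor$, (18) gives $\mathbb ER_n\ge d^{1/20}/\log^2d>1$. Since $\mathbb ER_n$ is nonincreasing, $N_{\rm mean}(1)\ge0.1\,d\log d$.

For $n=\lfloor d\log^2d\rfloor$ we have $m\le n/2$ in Theorem 3.1. By (17), every $u\in\mathbb S$ satisfies
$$\mathbb P\big(Q_{n-m}(u)<d^{1/4}\big)\le\exp\big(d^{1/4}-nd^{-3/4}/8\big)\le e^{-d^{1/4}}.$$
This is negligible compared with the right side of (18). So if (4) holds with some factor $\Gamma$ in place of $2n^2d^3$, then $12\,\Gamma n^2d^{-9/4}>d^{1/4}$, that is, $\Gamma\ge n^{1/2-o(1)}$. □
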